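# The Price of Obvious Strategy-Proofness in Auctions via Social Network

Claude

*Autonomous unpublished manuscript*

## Abstract

In an auction via social network, buyers must be willing both to bid sincerely and to invite their competitors. We determine how well a seller of $k$ identical units can do in the worst case when this behavior has to be obviously dominant. Throughout, marginal values lie in $[0,1]$, and mechanisms are individually rational and non-deficit but may subsidize individual buyers.

We first prove a structure theorem. Take any network, rename its buyers, attach zero-valued followers, and perturb the values slightly, all at random. With high probability, an obviously strategy-proof mechanism then fixes each buyer's assignment by the time she first brings in a new participant. Consequently, its affine worst-case guarantees on surplus and revenue over all networks can be matched by sequential posted prices.

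For unit-demand buyers, the optimal worst-case efficiency loss per unit is $(k/(k+1))^k$ for deterministic mechanisms, $1/e$ for lotteries over them, and $1$ for deterministic non-wasteful ones. We also find the deterministic optimum for every vertex connectivity of the directed network, and give a clock auction that approaches it. In contrast, ordinary strategy-proofness permits a loss that tends to zero as $k$ grows.

## 1 Introduction

A strategy-proof auction is of limited use if its participants cannot see that sincere behavior is safe. Li (2017) formalized this concern as *obvious strategy-proofness* (OSP). Whenever a buyer contemplates a deviation, the worst result of staying sincere must be at least as good as the best result of deviating. In the classical multi-unit auction with unit-demand buyers this requirement is free, since the ascending auction is OSP and efficient up to the bid increment.

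Li et al. (2017) introduced auctions in which the seller reaches only a few buyers and relies on them to inform their followers. In this model, no strategy-proof, individually rational and non-deficit mechanism is efficient (Takanashi et al. 2019). Kawasaki et al. (2020) therefore studied non-wastefulness and the worst-case efficiency loss per unit, denoted by $\alpha$. They obtained $\alpha=1/2$ with a reserve price, asked how small $\alpha$ can be, and named OSP as a future direction.

Their distance-based mechanism later proved to be manipulable, as had that of Zhao et al. (2018); see Guo et al. (2025), who also repair it. Incentives in this model are thus hard to verify even for designers, which is a good reason to want obvious ones. More recent mechanisms include MUDAN (Fang et al. 2023), whose guarantee is relative to the buyers it explores, and the randomized mechanisms of Zhang et al. (2026). We know of no earlier result on OSP in this model.

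There is an easy way to make forwarding obviously safe: settle with a buyer first, and ask her to forward afterwards. Our main theorem shows that this is essentially the only way. It holds for every network after a random padding, for decreasing marginal values, and for mechanisms with arbitrary messages and subsidies, provided that they are individually rational and non-deficit. In the worst case, the seller must therefore act as an online algorithm, even though no buyer ever leaves the market.

We use this theorem to determine the optimal $\alpha$ under OSP. We also show that the loss is caused by obviousness: without it, $\alpha$ vanishes for large $k$, whatever the size and depth of the network. The table gives the results for unit demand and for individually rational, non-deficit mechanisms, which are deterministic unless stated otherwise.

| Requirement | Infimum of $\alpha$ | Theorems |
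|---|---|---|
| OSP | $(k/(k+1))^k$ | 3, 4 |
| OSP, $\kappa$-connected networks, $m=k-\kappa+1\ge0$ | $\frac mk\left(\frac m{m+1}\right)^m$ | 3, 4 |
| OSP and non-wasteful | $1$ | 5 |
| OSP, randomized | $1/e$ | 6 |
| strategy-proof | tends to $0$ as $k\to\infty$ | 7 |

Several ingredients are borrowed. Exploring a network through buyers whose fate is already decided is the idea behind MUDAN. Geometric price ladders and rising-value adversaries come from online search and online auctions (El-Yaniv et al. 2001; Lavi and Nisan 2004). The random price and the constant $1/e$ come from Bergemann and Schlag (2008). What is new is that these online limits bind OSP mechanisms in a network. Without a network, Pycia and Troyan (2023) derive sequential prices from a notion strictly stronger than OSP, and Ron (2024) proves lower bounds for OSP auctions with multi-parameter valuations and no subsidies.

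## 2 Preliminaries

A seller $s$ has $k$ identical units, and $N$ is a finite set of potential buyers. Each buyer $i$ wants at most $d$ units. Her value $v_i$ is a vector of marginal values in
$$\mathcal V=\{v\in\mathbb R^d: 1\ge v^1\ge\dots\ge v^d\ge0\}.$$
Her assignment $x_i\in\{0,1\}^d$ has one leading $1$ for each unit she receives. Her utility when paying $t_i\in\mathbb R$ is $v_i\cdot x_i-t_i$. From Section 4 on we assume unit demand, i.e., $d=1$.

The type of $i$ is $\theta_i=(v_i,r_i)$, where $r_i\subseteq N\setminus\{i\}$ is her set of *followers*. The type $(0,\emptyset)$ is called *null*. The seller's followers $r_s$ are the *direct* buyers. A profile $\theta$ defines a digraph, and the buyers reachable from $s$ are *connected*. Let $\mathrm{OPT}(\theta)$ be the largest total value obtainable by giving at most $k$ units to connected buyers.

Since obviousness depends on the order of moves, we describe mechanisms in extensive form.

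**Definition 1.** A *mechanism* specifies a game tree for each $(N,r_s)$. Each action *invites* a possibly empty set of buyers, and is *available* to the mover $i$ only if this set is contained in $r_i$. Every internal node has an action that invites nobody. A buyer is *informed* if she is direct or has been invited, and only informed buyers move. Each leaf assigns at most $k$ units and specifies payments, both to informed buyers only. For each type there is a *sincere* strategy using available actions, and sincere play always terminates.

We write $\pi(\theta)$ for the sincere play. It gives buyer $i$ the assignment $f_i(\theta)$, the payment $t_i(\theta)$ and the utility $u_i(\theta)$. The social surplus is $\mathrm{SW}(\theta)=\sum_i v_i\cdot f_i(\theta)$.

**Definition 2.** A mechanism is *OSP* if the following holds for every buyer, every type, and every node of hers that is reachable when she is sincere. Her worst utility from continuing sincerely is at least her best utility from any available strategy that departs at this node. Worst and best range over all behaviors of the others.

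Our lower bounds use only one standard consequence of this definition (cf. Ron 2024, Lemma 2.4), which also holds in games of imperfect information. If $r'_i\subseteq r_i$, and $\pi(\theta)$ and $\pi(\theta')$ part at a node where $i$ moves, then
$$u_i(\theta)\ \ge\ v_i\cdot f_i(\theta')-t_i(\theta').\tag{1}$$
Here $\theta_{-i}$ and $\theta'_{-i}$ may differ. *Strategy-proofness* asks for (1) whenever $r'_i\subseteq r_i$ and $\theta_{-i}=\theta'_{-i}$, so it follows from OSP.

**Definition 3.** A mechanism is *individually rational* if always $u_i(\theta)\ge0$, and *non-deficit* if always $\sum_i t_i(\theta)\ge0$. It is *admissible* if it has both properties and is OSP. For unit demand, it is *non-wasteful* if it always allocates all $k$ units or serves all connected buyers.

In an admissible mechanism, $0\le u_i\le\sum_j u_j\le\mathrm{SW}\le k$. Mechanisms are deterministic unless called *randomized*. A randomized admissible mechanism is a lottery over admissible ones, drawn before play.

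We measure efficiency as Kawasaki et al. (2020) do.

**Definition 4.** The *inefficiency* of a mechanism is $\alpha=\sup\,(\mathrm{OPT}(\theta)-\mathrm{SW}(\theta))/k$, taken over all $N$, $r_s$ and $\theta$. For a randomized mechanism, SW is replaced by its expectation.

### 2.1 Posted-Price Mechanisms for Comparison

Our benchmark offers each buyer a menu that depends only on the buyers before her.

**Definition 5.** A *posted-price rule* maps each finite sequence of values $(v_1,\dots,v_j)$ to an assignment and a payment for buyer $j$, subject to two conditions.

- Given $v_1,\dots,v_{j-1}$, reporting her true value maximizes her utility and makes it non-negative.
- Along every sequence, at most $k$ units are assigned and the total payment is non-negative.

To run such a rule in a network, take the informed buyers one at a time. Each reports her value, receives her final outcome, and is then asked to invite her followers. This reaches all connected buyers and is admissible, because nothing that happens after a buyer's report affects her. With unit demand and price zero, it is the free first-come-first-served mechanism, called FCFS-F by Kawasaki et al. (2020).

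## 3 Settlement before Forwarding

An action *recruits* if it invites a buyer who is not yet informed. If $i$ recruits in $\pi(\theta)$, let $h_i(\theta)$ be the node reached by her first recruiting action. A *continuation* of $\theta$ for $i$ is any profile $\theta'$ with $\theta'_i=\theta_i$ whose play passes through $h_i(\theta)$.

**Definition 6.** Buyer $i$ is *$\varepsilon$-settled* under $\theta$ if she never recruits in $\pi(\theta)$, or if every continuation $\theta'$ satisfies $f_i(\theta')=f_i(\theta)$ and $|t_i(\theta')-t_i(\theta)|\le\varepsilon$.

An OSP mechanism need not settle buyers on every profile.

**Example 1.** Let $k=1$ and $r_s=\{i\}$, and fix another buyer $y$. If $i$ invites $y$, the two compete in an ascending auction. Otherwise the unit is not sold. This mechanism is admissible, yet $i$'s assignment depends on the buyer she recruits.

Now offer the same deal for either $y$ or $z$. A buyer with positive value and both followers has no obviously best choice: the one she picks may outbid her, while the other might have had value zero.

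The example suggests that exceptions rely on special names and follower sets. We remove them as follows. Fix a set $[n]$ of *roles*, a set $S\subseteq[n]$ of direct roles, and a finite set $V\subset\mathcal V$. A *small profile* gives each role $i$ a value $v_i\in V$ and followers $r_i\subseteq[n]\setminus\{i\}$.

**Definition 7.** An *$\varepsilon$-padding* into $N\supseteq S$ consists of

- an injection $\varphi:[n]\to N$ that fixes each member of $S$,
- sets $Y_i\subseteq N\setminus\varphi([n])$, and
- maps $\psi_i:V\to\mathcal V$ that move each coordinate by at most $\varepsilon$.

It turns a small profile into the profile in which $r_s=S$, buyer $\varphi(i)$ has type $(\psi_i(v_i),\varphi(r_i)\cup Y_i)$, and all other buyers are null. The padding is *good* for a mechanism if every buyer is $\varepsilon$-settled under the padded version of every small profile.

Padding preserves the network among the roles and changes the value of any allocation by at most $k\varepsilon$.

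**Theorem 1.** *For all $n$, $S$, finite $V$ and $\varepsilon>0$, there are a finite set $N$ and a random $\varepsilon$-padding into $N$ which, for every admissible mechanism, is good with probability at least $1-\varepsilon$.*

The proof fixes utilities first and assignments second. Call $i$ *$\eta$-steady* under $\theta$ if she never recruits, or if her utilities over all continuations lie in an interval of length $\eta$. Call her *$c$-undecided* if she recruits and coordinate $c$ of her assignment takes both values over the continuations.

*Proof.* Let $M$ be the number of small profiles, and take an integer $B\ge 2ndM/\varepsilon$. For each $v\in V$, choose an interior point $v^\circ$ of $\mathcal V$ within $\varepsilon/2$ of $v$. Choose $0<\Delta\le\varepsilon/(2B)$ so small that
$$V'=\{v^\circ+z: v\in V,\ z\in\{0,\Delta,\dots,(B-1)\Delta\}^d\}\subset\mathcal V.$$
Draw $\varphi$ and $(Y_i)$ by Lemma 2 below, applied to $V'$ with $\eta=\Delta/3$ and $\gamma=\varepsilon/2$. Independently, draw uniform offsets $z_i$ from the grid above and put $\psi_i(v)=v^\circ+z_i$.

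Suppose the event of Lemma 2 occurs. Fix a small profile, a role $i$, a coordinate $c$, and all offset coordinates except $z_i^c$. By Lemma 3, at most one of the $B$ choices of $z_i^c$ makes $\varphi(i)$ $c$-undecided. So some role is undecided in some small profile with probability at most $ndM/B\le\varepsilon/2$.

Otherwise, each recruiting role's assignment is constant over continuations. Her payment then varies as her utility does, by at most $\eta\le\varepsilon$. Null buyers never recruit. ∎

Let $\theta^-$ and $\theta$ differ only in that $i$'s followers are $r^-\subseteq r$. We call $(\theta^-,\theta)$ *separated* if $i$ never recruits in $\pi(\theta)$, or if her first recruiting action there invites someone outside $r^-$.

**Lemma 1.** *In an OSP mechanism, if $(\theta^-,\theta)$ and $(\theta,\theta^+)$ are separated, then $i$ is $(u_i(\theta^+)-u_i(\theta^-))$-steady under $\theta$.*

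*Proof.* Assume that $i$ recruits, and let $h=h_i(\theta)$. The play $\pi(\theta^-)$ misses $h$, because the action leading to $h$ is unavailable. The play $\pi(\theta^+)$ also misses $h$, since otherwise $i$'s first recruiting action in it would invite only members of $r$.

Both plays must leave the path to $h$ at nodes where $i$ moves, as only her type differs. Any continuation $\theta'$ parts from them at these same nodes. Applying (1) twice gives $u_i(\theta^-)\le u_i(\theta')\le u_i(\theta^+)$. ∎

**Lemma 2.** *For all $n$, $S$, finite $V'\subset\mathcal V$ and $\eta,\gamma>0$, there are $N$ and random $\varphi,(Y_i)$ with the following property. For every admissible mechanism, with probability at least $1-\gamma$, all buyers are $\eta$-steady under all small profiles with values in $V'$, padded without changing the values.*

*Proof.* Let $q\in(0,1/2]$ and integers $J,L$ be parameters. Give the roles $x\notin S$ disjoint pools $C_x$ of $L$ new names. Let $C$ be their union and $N=S\cup C$. Draw independently and uniformly:

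- a name $\varphi(x)\in C_x$ for each role $x\notin S$,
- a number $\xi_{iy}\in[0,1]$ for each role $i$ and each $y\in C$,
- an index $\ell_i\in\{1,\dots,J\}$ for each role $i$.

For $0\le j\le J+1$, let
$$Y_i(j)=\{y\in C\setminus\varphi([n]):\xi_{iy}\le q^{J+2-j}\},$$
and put $Y_i=Y_i(\ell_i)$.

Fix a small profile and a role $i$. Let $\theta^j$ be the padded profile with $Y_i(j)$ in place of $Y_i$. For $1\le j\le J+1$, we bound the probability that $(\theta^{j-1},\theta^j)$ is not separated. Let $y$ be the first name, in a fixed order, that is newly informed by the first recruiting action of $\varphi(i)$ in $\pi(\theta^j)$. If the pair is not separated, then $y$ exists, and either $y\in Y_i(j-1)$ or $y=\varphi(x)$ for some role $x\notin S\cup\{i\}$.

*The event $y\in Y_i(j-1)$.* Condition on $\varphi$, on $Y_i(j)$, and on the sets $Y_{i'}$ for $i'\ne i$. This determines $y$. Each member of $Y_i(j)$ lies in $Y_i(j-1)$ with conditional probability $q$, so the event has probability at most $q$.

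*The event $y=\varphi(x)$.* Condition on the indices, on the names of the roles other than $x$, and on the follower sets $F_1,\dots,F_n\subseteq N$ of the roles in $\theta^j$. Call $z\in C_x$ a *twin* if
$$\{i':z\in F_{i'}\}=\{i':x\in r_{i'}\}.$$
The name $\varphi(x)$ is a twin. The other names in $C_x$ have independent and identically distributed membership patterns, so $\varphi(x)$ is conditionally uniform among the twins.

Consider the reference profile obtained from $\theta^j$ by making all of $C_x$ null. It is determined by the conditioning. Its play agrees with $\pi(\theta^j)$ up to and including the action that informs $\varphi(x)$. Hence $y=\varphi(x)$ requires $\varphi(x)$ to equal one fixed name, namely the $y$ of the reference play. The conditional probability of this is at most the reciprocal of the number of twins.

Given the indices, this number is $1+\mathrm{Bin}(L-1,\beta')$ for some $\beta'\ge\beta:=q^{(J+2)n}$. Its expected reciprocal is $(1-(1-\beta')^L)/(\beta'L)\le1/(\beta L)$.

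Thus each pair fails to be separated with probability at most $q+n/(\beta L)$. By strategy-proofness, the numbers $U_j=u_{\varphi(i)}(\theta^j)\in[0,k]$ are non-decreasing in $j$. Since $\ell_i$ is independent of $(\theta^j)_j$, telescoping gives $\mathbb E[U_{\ell_i+1}-U_{\ell_i-1}]\le2k/J$. By Lemma 1 and Markov's inequality, $\varphi(i)$ fails to be $\eta$-steady with probability at most
$$\frac{2k}{J\eta}+2q+\frac{2n}{\beta L}.$$
Choose $J$ large, $q$ small, and then $L$ large. A union bound over roles and small profiles completes the proof. ∎

**Lemma 3.** *In an OSP mechanism, let $\tilde\theta$ arise from $\theta$ by raising coordinate $c$ of $v_i$ by $\Delta>2\eta$. If $i$ is $\eta$-steady under both profiles, then she is $c$-undecided under at most one.*

*Proof.* Suppose she is $c$-undecided under both. Take a continuation $\theta^a$ of $\theta$ in which coordinate $c$ of her assignment is $1$, and a continuation $\tilde\theta^b$ of $\tilde\theta$ in which it is $0$.

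Suppose first that $h_i(\theta)\ne h_i(\tilde\theta)$. Neither node precedes the other, since each is reached by her first recruiting action. So the paths to them part, necessarily at a node of $i$. Applying (1) in both directions gives $u_i(\tilde\theta^b)\ge u_i(\theta^a)+\Delta$ and $u_i(\theta^a)\ge u_i(\tilde\theta^b)$, a contradiction.

If the two nodes coincide, exchanging her two types yields continuations $\tilde\theta^a$ of $\tilde\theta$ and $\theta^b$ of $\theta$. Strategy-proofness gives $u_i(\tilde\theta^a)\ge u_i(\theta^a)+\Delta$ and $u_i(\theta^b)\ge u_i(\tilde\theta^b)$. Therefore
$$\Delta\le[u_i(\tilde\theta^a)-u_i(\tilde\theta^b)]+[u_i(\theta^b)-u_i(\theta^a)]\le2\eta,$$
again a contradiction. ∎

### 3.1 Equivalence with Posted Prices

Along a path of roles, settlement forces the mechanism to decide online.

**Lemma 4.** *Let $S=\{1\}$ and let the roles form a path $1\to\dots\to n$. Under a good $\varepsilon$-padding, changing the values of roles after $j$ leaves $j$'s assignment unchanged and changes her payment by at most $\varepsilon$.*

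*Proof.* No later role moves before $j$ has recruited. So the two plays are identical, or the second profile is a continuation of the first for $j$. ∎

**Theorem 2.** *Let $a,b\ge0$. An admissible mechanism with $\mathrm{SW}\ge a\,\mathrm{OPT}-bk$ on all networks exists if and only if some posted-price rule has this guarantee on all sequences. The same holds with revenue in place of SW.*

*Proof.* Section 2.1 gives the "if" direction. Conversely, fix $n$ and a finite $V$ containing $0$. Take good paddings of the path with $\varepsilon\to0$. Payments lie in $[-k,k]$, so along a subsequence the outcomes of the roles converge for all value sequences in $V^n$.

By Lemma 4, the limit outcome of role $j$ depends only on $v_1,\dots,v_j$. Truthfulness, individual rationality and the supply constraint pass to the limit. For a sequence of length $j\le n$, complete it with zeros. Zero-valued buyers add no surplus and pay at most zero. So the first $j$ roles alone satisfy non-deficit and the guarantee.

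We thus have a rule for the sequences over $V$ of length at most $n$. The space of all maps from sequences to assignments and payments in $[-k,k]$ is compact by Tychonoff's theorem. Each requirement on a rule is a closed condition involving finitely many sequences, and we have shown that any finitely many requirements can be met. Hence all can be met at once. ∎

## 4 Efficiency Analysis

A network is *$\kappa$-connected* if every connected buyer outside $r_s$ is reached from $s$ by $\kappa$ paths that share no intermediate buyer. Every network is $1$-connected. In this section mechanisms remain admissible on all profiles, and we evaluate their inefficiency on $\kappa$-connected ones.

Fix $1\le\kappa\le k+1$, and with the convention $0^0=1$ define
$$m=k-\kappa+1,\qquad p_j=\Big(\frac m{m+1}\Big)^{m+1-j}\quad(1\le j\le m+1),\qquad \alpha^*=\frac{mp_1}{k}.$$
Then $p_{m+1}=1$ and $m(p_{j+1}-p_j)=p_j$, so
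$$m\,p_{j+1}-\sum_{l\le j}p_l=k\alpha^*\qquad(0\le j\le m).\tag{2}$$

### 4.1 Buffered Clock Mechanism

The mechanism keeps $\kappa-1$ strong buyers waiting and explores the network through the others.

**Definition 8.** Fix an increment $\delta>0$. Start with $A=r_s$ and $j=0$. Each buyer enters $A$ with the personal price $c_i=0$. While $|A|\ge\kappa$, pick a buyer $i\in A$ with the lowest $c_i$ and do the following.

1. If $j<m$ and $c_i\ge p_{j+1}$, then $i$ buys a unit at $c_i$ and leaves $A$, and $j$ increases by one.
2. Otherwise, $i$ either accepts raising $c_i$ by $\delta$, or leaves $A$ with no unit and no payment. Prices above $1$ cannot be accepted.
3. If $i$ has left, she is asked to invite her followers. The newly informed buyers enter $A$.

Finally, each buyer remaining in $A$ buys a unit at her price. A sincere buyer accepts exactly the prices not exceeding her value and invites all her followers.

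**Example 2.** For $k=3$ and $\kappa=1,2,3,4$, the value of $\alpha^*$ is $27/64$, $8/27$, $1/6$ and $0$. When $\kappa=2$, two units are released at the thresholds $4/9$ and $2/3$, and the third goes to the last buyer in $A$.

**Theorem 3.** *The buffered clock mechanism is admissible. Its inefficiency on $\kappa$-connected networks is at most $\alpha^*+\delta$.*

*Proof.* It sells at most $m+\kappa-1=k$ units, at accepted non-negative prices. In step 2, leaving yields zero, sincere acceptance yields at least zero, and accepting a price above one's value yields at most zero. In step 3 the mover's outcome is already final. Hence the mechanism is admissible.

At the end, at most $\kappa-1$ informed buyers have not forwarded. They cannot block $\kappa$ disjoint paths, so every connected buyer is informed. If nobody loses, there is no efficiency loss. Otherwise, let $P$ be the highest personal price at which a loser left, and let $j$ have its final value. All losers have values below $P+\delta$, and $P\le p_{j+1}$.

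When that loser left, $A$ retained at least $\kappa-1$ buyers with prices at least $P$. This remains true afterwards, because a buyer leaves only if she has the lowest price among at least $\kappa$ members. Hence $\kappa-1$ final winners have values at least $P$. The $l$-th winner of step 1 has value at least $p_l$.

Let $W$ be the set of winners. Since $\mathrm{OPT}\le k(P+\delta)+\sum_{i\in W}\max(v_i-P,0)$, we have
$$\mathrm{OPT}-\mathrm{SW}\le k\delta+kP-\sum_{i\in W}\min(v_i,P)\le k\delta+mP-\sum_{l\le j}\min(p_l,P).$$
The right side is non-decreasing in $P$, as $j\le m$. At $P=p_{j+1}$ it equals $k\delta+k\alpha^*$ by (2). ∎

### 4.2 Worst-Case Efficiency Loss

Neither richer messages nor subsidies improve on this bound.

**Theorem 4.** *Every admissible mechanism has inefficiency at least $\alpha^*$ on $\kappa$-connected networks.*

*Proof.* Assume $m\ge1$. Arrange the roles in $\kappa$ disjoint paths of $mk+k+2$ roles, each starting at a direct role. Fix a good $\varepsilon$-padding for $V=\{0,p_1,\dots,p_{m+1}\}$. We compute with the unperturbed values, which changes the loss by at most $2k\varepsilon$.

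We run the mechanism and choose each role's value when she is first informed. Direct roles get $0$. Each action informs at most one new role. Call a role *closed* once her successor is informed, so that exactly $\kappa$ informed roles are not closed.

The play so far is always a prefix of the play of a padded small profile. Hence the final assignment of a closed role is already determined, whatever types the remaining buyers receive. Let $j$ be the current number of closed winners.

When a new role is informed, first update $j$. If $j<m$ and fewer than $k$ roles have received the value $p_{j+1}$, give her $p_{j+1}$. Otherwise stop the construction. Stop also if the play ends.

At most $mk$ roles receive positive values in this way, so the last $k$ roles of each path are still uninformed when we stop. The $l$-th closed winner has value at most $p_l$, and no value assigned so far exceeds $p_{j+1}$. There are three cases.

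- *We stop with $j=m$.* Give all remaining roles the value $1$. Then $\mathrm{OPT}=k$ and $\mathrm{SW}\le\sum_{l\le m}p_l+\kappa-1$.
- *The play ends with $j<m$.* Again give all remaining roles the value $1$. They are never informed, so $\mathrm{OPT}=k$ and $\mathrm{SW}\le\sum_{l\le j}p_l+\kappa p_{j+1}\le\sum_{l\le m}p_l+\kappa-1$.
- *We stop at a new role with $j<m$.* Give her and all remaining roles the value $0$. At most $\kappa-1$ roles with positive value are not closed. So $\mathrm{OPT}=kp_{j+1}$ and $\mathrm{SW}\le\sum_{l\le j}p_l+(\kappa-1)p_{j+1}$.

By (2), the loss is at least $k\alpha^*$ in each case.

Finally, give the last role of each path all other buyers in $N$ as followers. These roles were uninformed when we stopped, so the bounds above are unaffected. Each non-direct buyer is now reached along each of the $\kappa$ paths, either on the way or from its last role. The network is therefore $\kappa$-connected. Letting $\varepsilon\to0$ completes the proof. ∎

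In particular, the infimum of the loss is zero exactly when the connectivity exceeds the number of units.

### 4.3 Non-Wastefulness and Small Degrees

Padding creates large degrees. The next two results need at most two followers per buyer, and rest on the following lemma.

**Lemma 5.** *In an OSP mechanism, fix a buyer $i$, a value $w$, and a set $Z\subseteq N\setminus(r_s\cup\{i\})$. Fix the types of all buyers outside $Z\cup\{i\}$, none of whom has a follower in $Z$. Any two members of $Z$ can be labeled $y,z$ so that*
$$u_i(\theta)\ge w f_i(\theta')-t_i(\theta')$$
*whenever $\theta_i=(w,\{y,z\})$ and $\theta'_i=(w',\{y\})$, for every $w'$ and arbitrary types of $Z$ in each profile.*

*Proof.* No member of $Z$ moves before $i$ invites someone. So her first invitation in $\pi(\theta)$, if there is one, does not depend on their types. Choose the labels so that it includes $z$. This action is unavailable under $\theta'$. The two plays therefore coincide, or part while $Z$ is uninformed and hence at a node of $i$. In the latter case (1) applies. ∎

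**Theorem 5.** *Take an admissible, non-wasteful mechanism and positive values $w_1,\dots,w_n$ with $n>k$. There is a profile whose connected buyers form a path with these values, and on which the first $k$ buyers win for free. In particular, the inefficiency is $1$.*

*Proof.* Take $N$ large and $r_s=\{i_1\}$. For $j=1,\dots,k$, suppose that each $i_l$ with $l<j$ has been given the type $(w_l,\{i_{l+1}\})$. Let $Z$ be the set of unused names.

Whatever the later types are, each $i_l$ with $l\le j$ has utility at least her value. Indeed, acting as a null buyer leaves $l\le k$ connected buyers. She then wins by non-wastefulness and pays at most zero by individual rationality.

Apply Lemma 5 to $i_j$ with $w=0$, and let all of $Z$ be null in $\theta$. The total utility under $\theta$ is at most $\mathrm{SW}(\theta)\le\sum_{l<j}w_l$. The earlier buyers already receive this much, so $u_{i_j}(\theta)=0$.

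By the lemma, the type $(w_j,\{y\})$ never has a negative payment. Its utility is at least $w_j>0$, so it always wins and pays zero. Give $i_j$ this type, put $i_{j+1}=y$, and make $z$ null. After $k$ steps, complete the path with unused names.

For the last claim, take $n=2k$, let the last $k$ values be $1$, and let the first $k$ tend to $0$. ∎

So FCFS-F, the naïve benchmark of Kawasaki et al. (2020), is worst-case optimal once their axioms are strengthened to OSP.

**Proposition 1.** *An admissible mechanism whose payments are never negative has inefficiency at least $(k/(k+1))^k$ on trees in which every buyer has at most two followers.*

*Proof.* Use the prices for $\kappa=1$, take $N$ large, and grow a path from a single direct buyer. Let $i$ be its current end, let $j<k$ be the number of winners so far, and apply Lemma 5 with $w=p_{j+1}$ and $Z$ the unused names.

If the type $(w-\varepsilon,\{y\})$ loses for all later types, give it to $i$. Otherwise it sometimes wins, paying at most $w-\varepsilon$. Then the type $(w,\{y,z\})$ always has utility at least $\varepsilon$, so it always wins, and we give this type to $i$. In both cases make $z$ null and continue from $y$.

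If $k$ consecutive buyers lose, end with a null buyer. If $j$ reaches $k$, end with a path of $k$ buyers of value $1$. By (2), the loss is at least $k(\alpha^*-\varepsilon)$. Let $\varepsilon\to0$. ∎

## 5 Revenue Analysis

For randomized mechanisms we obtain the whole trade-off between multiplicative and additive loss. A single random price is optimal, for revenue and surplus alike.

**Theorem 6.** *Let $0<a\le1$. The least $b$ for which some randomized admissible mechanism has expected revenue at least $a\,\mathrm{OPT}-bk$ on all networks is $ae^{-1/a}$. The same is true for expected surplus. In particular, the optimal randomized inefficiency is $1/e$ for every $k$.*

*Proof.* Revenue never exceeds surplus, so it suffices to achieve the bound for revenue and to prove its optimality for surplus. Let $\rho=e^{-1/a}$.

Post one price $p$, drawn with density $a/p$ on $[\rho,1]$, until the units run out. Let $v_{(l)}$ be the $l$-th highest connected value, or $0$ if there is none. The expected revenue is
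$$\sum_{l\le k}\mathbb E\big[p\cdot\mathbf 1\{v_{(l)}\ge p\}\big]=a\sum_{l\le k}\max(v_{(l)}-\rho,0)\ge a\,\mathrm{OPT}-a\rho k.$$

For optimality, take a path of roles divided into blocks $0,\dots,H$ of size $k$, and put $w_l=\rho^{1-l/H}$. Draw $\Lambda\in\{0,\dots,H\}$ with $\Pr[\Lambda\ge l]=\rho/w_l$. Give block $l$ the value $w_l$ if $l\le\Lambda$, and $0$ otherwise. Then, as $H\to\infty$,
$$\mathbb E[\mathrm{OPT}]=k\rho\,\big(1+H(1-\rho^{1/H})\big)\longrightarrow k\rho(1+1/a).$$

Pad the path by Theorem 1, independently of $\Lambda$ and of the seller's lottery. Fix an outcome of the lottery and a padding that is good for it. By Lemma 4, the number $n_l$ of winners in block $l$ is the same for all $\Lambda\ge l$. The case $\Lambda=H$ gives $\sum_l n_l\le k$. So the expected surplus is at most
$$\sum_l n_lw_l\cdot\frac{\rho}{w_l}+k\varepsilon\le k(\rho+\varepsilon).$$
Paddings that are not good add at most $k\varepsilon$, and padding lowers OPT by at most $k\varepsilon$. Averaging the guarantee, and letting $\varepsilon\to0$ and $H\to\infty$, gives $b\ge a\rho(1+1/a)-\rho=a\rho$. ∎

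## 6 Incentive Analysis

One may ask whether the constant losses above are already forced by strategy-proofness. They are not. The following direct revelation mechanism uses only the reports of connected buyers. It denies units to a few buyers near the ends of long chains, so that cutting a chain seldom helps.

Fix an integer $E\ge3$, and for $k\ge E$ put $g=\lfloor k/E\rfloor$ and $k'=k-2g$. The *level* of a buyer is $\lfloor Ev_i\rfloor$. A connected buyer of level at least $\ell$ is *$\ell$-active*. Let $D_\ell(y)$ be the least number of $\ell$-active buyers on a path from $s$ to $y$, counting $y$. Let $T_j$ be the set of connected buyers all of whose paths from $s$ contain $j$. This is the subtree of $j$ in the diffusion critical tree.

**Definition 9.** Rank the connected buyers by decreasing level, then within level $\ell$ by increasing $D_\ell$, and then by name. Let $K$ consist of the first $k'$ buyers, or all of them if there are fewer. Let $K_\ell$ be its $\ell$-active members. For $i\in K_\ell$, put
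$$\Phi_\ell(i)=\sum_{j\in K_\ell:\ i\in T_j}\frac1{|K_\ell\cap T_j|}.$$
A buyer $i$ of level $\ell$ *qualifies* if $i\in K$ and $\Phi_\ell(i)\le E^2$.

The price of $i$ is the least $\ell/E$ such that she qualifies after her report is replaced by $(\ell/E,r')$ for some $r'\subseteq r_i$. It is infinite if there is no such $\ell$. She wins and pays her price if her value reaches it. Otherwise she receives and pays nothing.

**Theorem 7.** *For every $E\ge3$ there is $k_0$ such that, for all $k\ge k_0$ and on all networks, this mechanism allocates at most $k$ units, is strategy-proof, individually rational and non-deficit, and has inefficiency at most $5/E$.*

*Proof.* A buyer's price is non-negative, does not depend on her value, and can only rise when she hides followers. This gives strategy-proofness, individual rationality and non-deficit.

Every qualifying buyer wins. Exchanging sums gives $\sum_{i\in K_\ell}\Phi_\ell(i)=|K_\ell|\le k$. So at most $k/E^2$ members of $K$ fail to qualify at each level, and at most $(E+1)k/E^2\le2k/E$ in total. The values in $K$ sum to at least $\mathrm{OPT}-2g-k/E$. Hence the loss is at most $5k/E$.

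The bound on the number of winners is proved in the appendix. ∎

## 7 Conclusions

For individually rational, non-deficit auctions via social network, OSP forces the seller to settle with a buyer by the time she recruits, up to padding. This identifies the best worst-case guarantees with those of posted prices and yields the exact optimal losses. For many units and unit demand, the optimal loss per unit tends to $0$ under strategy-proofness and to $1/e$ under OSP.

Several questions remain. Theorems 4 and 6 use large directed networks with large degrees, and we do not know the optimal loss for mutual ties, or for bounded degrees with subsidies. The randomized optimum for $2\le\kappa\le k$ is also open. The mechanism of Theorem 7 needs very large $k$, may leave units unsold, and is not claimed to run in polynomial time. It answers the question of Kawasaki et al. (2020) on strategy-proof inefficiency only in the limit, and we do not determine the optimal rate.

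## Appendix: Omitted Proof for Section 6

*Proof that there are at most $k$ winners in Theorem 7.* Fix a profile $\theta$. The sets $T_j$ refer to $\theta$ unless stated otherwise, and any two of them are nested or disjoint. Call a winner *extra* if she is not among the first $k'+g$ buyers in the ranking. It suffices to show that there are at most $g$ extra winners.

Fix $\ell$ and consider the extra winners with price $\ell/E$. All of them are $\ell$-active. For such a buyer $i$, let $\theta^i$ be a modified profile in which she qualifies at level $\ell$. Let $H$ be the set of connected buyers of level above $\ell$ under $\theta$.

**Step 1: these winners lie on few chains.** At most $k'$ members of $H$ stay connected under $\theta^i$, since all of them except possibly $i$ rank above $i$ there.

Under $\theta$, at least $k'+g$ buyers rank above $i$. Such a buyer $y$ is either in $H$, or has level $\ell$ and $D_\ell(y)\le D_\ell(i)$. In the latter case an optimal path to $y$ avoids $i$, so $y$ still ranks above $i$ under $\theta^i$. Hence $\theta^i$ disconnects at least $g$ members of $H$. Only members of $T_i$ can be disconnected, so
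$$|H\cap T_i|\ge g\qquad\text{and}\qquad|H\setminus T_i|\le k'.$$
The inclusion-minimal sets among these $T_i$ are disjoint, so there are at most $1+k'/g\le k/g$ of them. The extra winners with this price are therefore covered by at most $k/g$ chains $i_1,i_2,\dots$ with $T_{i_1}\supset T_{i_2}\supset\cdots$.

**Step 2: most members of a chain cut off the next one.** If $i_{t+1}$ stays connected under $\theta^{i_t}$, then so does all of $T_{i_{t+1}}$. In that case $T_{i_t}\setminus T_{i_{t+1}}$ contains $g$ members of $H$. These differences are disjoint and lie outside the last set of the chain, so this happens for at most $k/g$ indices.

Delete those indices. We obtain a chain $i_1,\dots,i_P$ in which $\theta^t:=\theta^{i_t}$ disconnects $T_{i_{t+1}}$ for all $t<P$.

**Step 3: one set controls all the sums $\Phi_\ell$.** Let $Q$ be the set of buyers ranked above $i_P$ under $\theta^P$, so that $|Q|\le k$. Let $D^*=D_\ell(i_P)$, which is the same under $\theta$ and $\theta^P$.

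For $t<P$, every path from $s$ under $\theta^t$ avoids $i_P$, and so exists under $\theta^P$. Hence $Q$ contains every buyer who, under $\theta^t$, is $\ell$-active and has level above $\ell$ or $D_\ell<D^*$.

For $j\le t\le P/2$, put
$$W_{jt}=|Q\cap(T_{i_j}\setminus T_{i_{t+1}})|.$$
Since $i_j\in Q$, we have $W_{jt}\ge1$. Under $\theta^t$, buyer $i_j$ lies on every path to $i_t$ and ranks weakly above her. So she contributes a term $1/w_{jt}$ to $\Phi_\ell(i_t)$, where $w_{jt}$ is $|K_\ell\cap T_{i_j}|$ computed under $\theta^t$.

The subtree of $i_j$ under $\theta^t$ is contained in $T_{i_j}\setminus T_{i_{t+1}}$, because a path that avoids $i_j$ also avoids $i_t$ and survives the modification. If all buyers counted by $w_{jt}$ are in $Q$, then $w_{jt}\le W_{jt}$.

Otherwise one of them, $y$, has $D_\ell(y)\ge D^*$ under $\theta^t$. Take an optimal simple path to $y$. Buyer $i_j$ is its $D_\ell(i_j)$-th active buyer, and from there on the path stays in the subtree of $i_j$. Its active buyers in positions $D_\ell(i_j),\dots,D^*-1$ all belong to $Q$. The number $D_\ell(i_j)$ is the same under $\theta^t$ and $\theta$, and under $\theta$ every path to $i_P$ visits $i_j,\dots,i_P$ in order. Therefore
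$$W_{jt}\ge D^*-D_\ell(i_j)\ge P-j\ge P/2.$$

In both cases $1/W_{jt}\le1/w_{jt}+2/P$. Since $i_t$ qualifies under $\theta^t$,
$$\sum_{j\le t}\frac1{W_{jt}}\le E^2+1\qquad(t\le P/2).\tag{3}$$

**Step 4: each chain is short.** Let $R=\lfloor P/2\rfloor$, and assume $R\ge2$. For each $l\le R/2$, there are at least $R/2$ pairs $j\le t\le R$ with $t-j+1=l$. Each member of $Q$ is counted in at most $l$ of the corresponding $W_{jt}$, so these sum to at most $lk$. By the Cauchy–Schwarz inequality, their reciprocals sum to at least $R^2/(4lk)$.

Summing over $l$ and comparing with (3) gives
$$\frac{R^2\ln(R/2)}{4k}\le(E^2+1)R.$$
Hence $P=O(k/\log k)$ for fixed $E$.

There are $E+1$ prices, at most $k/g\le2E$ chains for each, and at most $2E$ deleted indices in each chain. So the number of extra winners is $O(k/\log k)$, with a constant depending only on $E$. For all sufficiently large $k$, this is at most $g=\lfloor k/E\rfloor$. ∎
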